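# How Much Privacy Does Context Buy? The Minimax Cost of Private Pretraining for In-Context Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that learns in context draws on its pretraining data and on the prompt in front of it. We determine the worst-case cost of making the pretraining differentially private, with no restriction on the architecture or the prompt distribution. Consider $e^d$ models, the best of which can be matched from the context alone with regret $m$. With $N$ training prompts of length $L$, the minimax excess risk is of order $\frac mL\min\{1,\frac d{\varepsilon N}\}$, whereas $O(\frac{d}{NL})$ is attainable without privacy. The upper bound holds under pure privacy. The lower bound holds under approximate privacy, for noiseless parities with a single labeling function. Hence the $\sqrt L$ saving known for user-level privacy with identically distributed users fails for in-context learning. We also find the minimax rate for noiseless linear regression with arbitrary covariates. Both lower bounds rest on a new fact: a private algorithm can reveal little about a random chain of nested subspaces, even though the subspaces are highly redundant.

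## 1 Introduction

Pretrained transformers improve their predictions as they read the examples in a prompt (Brown et al., 2020). Theory describes this *in-context learning* (ICL) in two stages. Pretraining extracts what is common to many tasks, and the context supplies what is specific to the present one (Garg et al., 2022; Xie et al., 2022; Lu et al., 2024).

When each training prompt is one person's record, the first stage should be differentially private (DP) with respect to whole prompts (Dwork et al., 2006). Bonnerjee et al. (2025) began the theory of this problem. They analyzed noisy gradient descent for one linear attention head on isotropic linear regression tasks, and obtained upper bounds on the cost of privacy that decrease quickly with the prompt length.

This raises a basic question. Without privacy, $N$ prompts of length $L$ are worth $NL$ examples to an in-context learner, however much the tasks differ. *What are they worth under privacy, if any training algorithm and any architecture may be used?*

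### 1.1 Main Results

We compare the released predictor with the best member of a class of at most $e^d$ in-context predictors, such as all transformers of a given shape with $d$ bits of weights. Suppose that, without pretraining, one can come within $m$ of the best member's total loss on every prompt. One may always take $m=\min\{L,8d\}$.

**Theorem 1.1 (Informal).** *If $m\gtrsim\min\{L,\log N\}$ and $\delta\le\varepsilon/d^2$, the worst-case excess risk per token of optimal $(\varepsilon,\delta)$-DP pretraining is*
$$\asymp\ \frac mL\cdot\min\Big\{1,\frac{d}{\varepsilon N}\Big\}.$$
*For noiseless linear regression in $\mathbb R^D$ with arbitrary covariates and small $\delta>0$, it is*
$$\asymp\ \frac{\min\{D,L\}}{L}\cdot\min\Big\{1,\frac{D\log(1/\delta)}{\varepsilon N}\Big\}.$$
*Without privacy, the two risks are $O(d/(NL))$ and $O(D/(NL))$.*

The formal versions are Corollary 4.3 and Theorem 4.5. Each rate is a product of the risk with context but no pretraining and the risk with private pretraining but no context. In particular, in the worst case **longer prompts do not help a private learner until $L$ exceeds $d$**. At $L\asymp d$, a constant number of prompts gives small error without privacy, while a private learner needs $\Omega(d/\varepsilon)$.

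Our contributions are the following.

**(1)** We give a pure-DP algorithm, `GuardedPair`, that attains the first rate for every finite class and every prompt distribution (Theorem 4.1).

**(2)** We prove a matching lower bound under approximate DP (Theorem 4.2). This is our main result. It applies to every released predictor, and its hard instance is explicit and noiseless, with tokens of $O(d)$ bits. The proof uses a new max-information bound for dependent data (Theorem 4.4).

**(3)** We determine the rate for noiseless linear regression, including its dependence on $\delta$ (Theorem 4.5).

**(4)** We show that `GuardedPair` is optimally robust to a corrupted training distribution (Proposition 5.1).

### 1.2 Related literature and notations

Prompt-level privacy is a form of user-level privacy (Levy et al., 2021). The closest general result is that of Ghazi et al. (2023). If all $NL$ examples are i.i.d. from one distribution, they show that approximate DP reduces the number of users needed by roughly $\sqrt L$, for every learning task. With heterogeneous users, a fixed hypothesis cannot gain from $L$ even without privacy, since a user may repeat one example. In-context learning removes that obstacle in the non-private case. We show that a different obstacle remains under privacy.

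Private personalization and meta-learning have been studied for particular models (Jain et al., 2021; Bietti et al., 2022; Snedeker et al., 2025). The lower bounds of Aliakbarpour et al. (2024) use fingerprinting and require a number of tasks of order the square root of the dimension. Bounds linear in $d$ follow from packing when $\delta=0$. For $\delta>0$ they are known for selection (Steinke and Ullman, 2017), where records have length $e^d$ and order $d$ records are needed even without privacy.

Approximate DP bounds max-information for independent data, but not for general dependent data (Rogers et al., 2016). Theorem 4.4 gives such a bound for a strongly dependent distribution. Its proof draws on two older ideas. Incident points and lines have mutual information that cannot be extracted (Muchnik, 1998), and entropy nearly factorizes over overlapping blocks in well-mixing spin systems (Cesi, 2001).

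Our upper bounds build on known tools. `GuardedPair` combines the exponential mechanism (McSherry and Talwar, 2007), progressive mixtures (Catoni, 2004), and the gain from averaging two predictors (Lecué and Mendelson, 2009). Ghazi et al. (2023) also limit each user's influence on the exponential mechanism, by clipping. Our regression algorithm adapts the subspace learner of Moran and Yan (2026).

#### 1.2.1 Notation

We write $[n]=\{1,\dots,n\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $D_0$ is a sufficiently large absolute integer. Logarithms are natural unless marked. Throughout, $0<\varepsilon\le1$.

## 2 Problem Formulation

A prompt is a sequence $E=((x_1,y_1),\dots,(x_L,y_L))$ with $y_t\in[-1,1]$. The training prompts $E_1,\dots,E_N$ and the test prompt are i.i.d. from an unknown distribution $P$. Tokens within a prompt may be arbitrarily dependent.

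A *predictor* $f$ outputs $f_t=f_t(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t)\in[-1,1]$ at position $t$. Its loss and risk are
$$\ell(f,E)=\sum_{t=1}^L(f_t-y_t)^2,\qquad \mathcal L_P(f)=\frac1L\,\mathbb E_{E\sim P}\,\ell(f,E).$$

For $d,m\ge1$, a set $\mathcal F$ of predictors is a *$(d,m)$-class* if $|\mathcal F|\le e^d$ and some predictor $f^0$ satisfies
$$\ell(f^0,E)\le\ell(f,E)+m\qquad\text{for all }f\in\mathcal F\text{ and all }E.$$
We call $f^0$ the *fallback*. It uses no training data.

Put $\Lambda=\ell/8$. Given probability weights $\nu$ on finitely many predictors, let $\mathrm{mix}(\nu)$ predict the average of the $f_t$ with weights proportional to $\nu(f)\exp(-\frac18\sum_{i<t}(f_i-y_i)^2)$. The map $a\mapsto e^{-(a-y)^2/8}$ is concave on $[-1,1]$. Applying Jensen's inequality at each position and multiplying gives the standard bound
$$\Lambda(\mathrm{mix}(\nu),E)\le-\log\sum_f\nu(f)e^{-\Lambda(f,E)}.\tag{2.1}$$
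The uniform mixture is therefore a fallback with $m=8d$. The zero predictor is one with $m=L$.

## 3 Differentially Private Pretraining

**Definition 3.1.** An algorithm $\mathcal M$ that maps $N$ prompts to a predictor is $(\varepsilon,\delta)$-DP if
$$\mathbb P[\mathcal M(\mathcal D)\in S]\le e^\varepsilon\,\mathbb P[\mathcal M(\mathcal D')\in S]+\delta$$
for all measurable $S$ and all datasets $\mathcal D,\mathcal D'$ that differ in one prompt.

One prompt can change a model's training loss by order $L$. To reduce this sensitivity, we score each model as it would perform when mixed with the fallback:
$$X_f(E)=-\log\Big[\Big(1-\frac1{2N}\Big)e^{\Lambda(f^0,E)-\Lambda(f,E)}+\frac1{2N}\Big].$$
Every score lies between $-\min\{m/8,L/2\}$ and $\min\{\log 2N,L/2\}$. This interval has length at most
$$B:=\min\{L,\ m+\log2N\}.$$

> **Algorithm 1 (`GuardedPair`).** Set $\beta=\varepsilon/(4B)$.
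> 1. Draw $k$ uniformly from $\{0,\dots,N-1\}$.
> 2. Draw $f,f'\in\mathcal F$ independently from $\nu_k(f)\propto\exp\big(-\beta\sum_{i\le k}X_f(E_i)\big)$.
> 3. Release the mixture $\hat f$ that gives weight $\frac1{2N}$ to $f^0$ and splits the rest equally between $f$ and $f'$.

**Theorem 3.2.** *Algorithm 1 is $(\varepsilon,0)$-DP.*

Indeed, replacing a prompt changes each cumulative score by at most $B$. Each of the two draws is therefore $2\beta B$-DP, and $4\beta B=\varepsilon$.

## 4 Cost of In-Context Differential Privacy

Define the minimax excess risk
$$\mathcal R_{\varepsilon,\delta}(\mathcal F)=\inf_{\mathcal M}\ \sup_P\Big[\mathbb E\,\mathcal L_P(\mathcal M(E_1,\dots,E_N))-\min_{f\in\mathcal F}\mathcal L_P(f)\Big].$$
The infimum is over all $(\varepsilon,\delta)$-DP algorithms. Their outputs need not belong to $\mathcal F$.

**Theorem 4.1.** *For every $(d,m)$-class and every $P$, Algorithm 1 satisfies*
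$$\mathbb E\,\mathcal L_P(\hat f)-\min_{f\in\mathcal F}\mathcal L_P(f)\le\frac{40\,Bd}{\varepsilon NL}.$$
*Without privacy, excess risk $8d/((N+1)L)$ is attainable.*

This is proved in Section A.1. For the lower bound, let $x_t\in\mathbb F_2^D$ and $m\in[L]$. The class $\mathrm{Par}_{D,m}$ has one predictor for each $s\in\mathbb F_2^D$. It outputs $(-1)^{\langle s,x_t\rangle}$ for $t\le m$ and $0$ afterwards. With the zero fallback, this is a $(D,m)$-class. For $m=L$ it is the usual class of parities, computed by $D$ binary weights followed by one fixed ReLU layer.

**Theorem 4.2.** *If $D\ge D_0$ and $\delta\le\varepsilon/D^2$, then*
$$\mathcal R_{\varepsilon,\delta}(\mathrm{Par}_{D,m})\gtrsim\frac{\min\{m,D\}}L\min\Big\{1,\frac D{\varepsilon N}\Big\}.$$
*This holds even if some member of the class has zero risk and the first $m$ tokens are i.i.d. given a latent task.*

The proof is in Section A.3.

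**Corollary 4.3.** *Let $d\ge D_0$ and $0\le\delta\le\varepsilon/d^2$. Let $m$ be an integer with $\min\{L,\log2N\}\le m\le\min\{L,8d\}$. Then*
$$\sup_{(d,m)\text{-classes }\mathcal F}\mathcal R_{\varepsilon,\delta}(\mathcal F)\asymp\frac mL\min\Big\{1,\frac d{\varepsilon N}\Big\}.$$

For the upper bound, $B\le2m$, and we release $\hat f$ if $d\le\varepsilon N$ and $f^0$ otherwise. For the lower bound, take $D=\lfloor d\rfloor$.

*Remark 4.1.* Consider learning parities to a small constant risk with $L\le D$.

| Setting | Number of prompts |
|---|---|
| No privacy, arbitrary tasks | $O(D/L)$ |
| Approximate DP, one common task (Ghazi et al., 2023) | $\widetilde O(D/(\varepsilon^2\sqrt L))$ |
| Approximate DP, arbitrary tasks | $\Theta(D/\varepsilon)$ |

Here $\widetilde O$ hides logarithms, including those of $1/\delta$. The benefit of long prompts disappears only when privacy and heterogeneity are both present. Some restriction on $\delta$ is necessary: publishing each prompt with probability $\delta$ gives excess risk $O(d/(\delta NL))$.

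*Remark 4.2.* The results extend to logarithmic loss on a vocabulary of size $V$. There (2.1) holds with $\Lambda=\ell$ for the Bayes mixture, and one may take $m=\min\{d,L\log V\}$. With $B=m+\log 2N$, the same proof gives excess risk $5Bd/(\varepsilon NL)$. The lower bound transfers because $-\log q(y)\ge\frac14(q(1)-q(-1)-y)^2$ for $y=\pm1$.

The hard instance hides a *flag*, that is, a chain of subspaces $W_1\subset\dots\subset W_n$. Task $j$ draws labeled tokens from $W_j$. Without privacy the problem is easy, because learning $W_j$ solves all tasks below $j$. Yet each $W_j$ can be changed while the others stay fixed, so a private output cannot depend strongly on any one of them. The next theorem turns these local constraints into a global one.

Call a randomized map $W\mapsto U$ *$(\varepsilon',\delta')$-stable* if it satisfies the inequality of Definition 3.1, with these parameters, for flags that differ in one subspace. Let $\varphi(u\mid W)$ be its output density, and let $\bar\varphi(u)$ be the average of this density over $W$.

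**Theorem 4.4.** *Let $h\ge1$ be an integer, $n=2^h-1$, $b=90h$ and $D'=b2^h$. Let $W$ be a uniformly random flag in $\mathbb F_2^{D'}$ with $\dim W_j=jb$ for $j\in[n]$. Every $(h,\delta')$-stable map satisfies*
$$\mathbb P\big[\varphi(U\mid W)>2^{D'/6}\,\bar\varphi(U)\big]\le2n\delta'+17\cdot2^{-h}.$$

The proof is in Section A.2. Two typical members of the flag share order $D'^2$ bits, but a stable map extracts at most $D'/6$ bits from the whole flag.

We now turn to linear regression. Let $\mathcal P_{\rm lin}$ contain all prompt distributions with $x_t\in\mathbb R^D$ for which some $w\in\mathbb R^D$ satisfies $y_t=\langle w,x_t\rangle\in[-1,1]$ almost surely, for all $t$.

**Theorem 4.5.** *If $D\ge D_0$ and $0<\delta\le\min\{(\varepsilon/D)^4,1/N\}$, then*
$$\inf_{(\varepsilon,\delta)\text{-DP }\mathcal M}\ \sup_{P\in\mathcal P_{\rm lin}}\mathbb E\,\mathcal L_P(\mathcal M)\asymp\frac{\min\{D,L\}}L\min\Big\{1,\frac{D\log(1/\delta)}{\varepsilon N}\Big\}.$$
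*Without privacy, risk $D/((N+1)L)$ is attainable.*

This is proved in Section A.4.

*Remark 4.3.* In the informative prompts of the hard instance, the labels are $\pm1$. A full linear attention head has a term proportional to $\langle w,x_t\rangle$ times the mean of the earlier $y_i^2$, so one head is exact from the second position on. The lower bound holds at each position $t\le D/2-1$, and hence at the final query when $L\le D/2-1$. Thus the decay in $L$ found by Bonnerjee et al. (2025) for isotropic data does not extend to arbitrary data, even with a common coefficient vector. The instance has very large $\|w\|$, and the theorem makes no claim under a norm bound.

## 5 Robustness properties of `GuardedPair`

The fallback also limits the damage done by corrupted training data.

**Proposition 5.1.** *Suppose the training prompts are i.i.d. from a distribution within total variation $\eta$ of the test distribution $P$. Then Algorithm 1 has excess risk at most*
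$$\frac BL\Big(\frac{40d}{\varepsilon N}+16\eta\Big).$$
*For $\mathrm{Par}_{D,m}$, every algorithm has worst-case excess risk at least $\eta\min\{m,D\}/L$.*

The proof is in Section A.5. In the range of Corollary 4.3, privacy therefore costs as much as corrupting a fraction $\min\{1,d/(\varepsilon N)\}$ of the training distribution.

## 6 Conclusion

The worst-case risk of private pretraining is the product of an in-context rate and a private learning rate. For finite classes, approximate privacy does not improve it. The obstruction is a family of nested tasks that share much information, most of which cannot be released privately.

Our rates are worst-case, and Algorithm 1 is not computationally efficient in general. We leave open whether approximate privacy helps for general finite classes when the covariate distribution is public.

## A Theoretical Details

Lemmas A.1–A.4 are stated and proved in Section A.6.

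### A.1 Proof of Theorem 4.1

By (2.1),
$$\Lambda(\hat f,E)-\Lambda(f^0,E)\le X_{f,f'}(E):=-\log\frac{e^{-X_f}+e^{-X_{f'}}}2=\frac{X_f+X_{f'}}2-\log\cosh\frac{X_f-X_{f'}}2.$$
The function $\log\cosh z$ is convex, $z^{-2}\log\cosh z$ decreases for $z>0$, and $\log\cosh\frac12>\frac19$. Since $B\ge1$, it follows that
$$\log\cosh(v/2)\ge\tfrac19\min\{v^2,|v|\}\ge v^2/(9B)\qquad\text{for }|v|\le B.$$
So for fixed $E$ and independent $f,f'\sim\nu$,
$$\mathbb E X_{f,f'}\le\mathbb E_\nu X_f-\frac2{9B}\mathrm{Var}_\nu X_f\le\mathbb E_\nu X_f-\frac{3\beta}4\mathrm{Var}_\nu X_f\le-\frac1\beta\log\mathbb E_\nu e^{-\beta X_f}.$$
The second step uses $\beta\le1/(4B)$. The third uses $e^z\le1+z+\frac34z^2$ for $z\le1$.

Given $E_1,\dots,E_k$, the test prompt has the same law as $E_{k+1}$. Moreover, for each $f^\star\in\mathcal F$,
$$-\frac1\beta\sum_{k=0}^{N-1}\log\mathbb E_{\nu_k}e^{-\beta X_f(E_{k+1})}=-\frac1\beta\log\frac1{|\mathcal F|}\sum_fe^{-\beta\sum_iX_f(E_i)}\le\sum_{i=1}^NX_{f^\star}(E_i)+\frac d\beta.$$
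Taking expectations and dividing by $N$ gives
$$\mathbb E\big[X_{f,f'}(E)-X_{f^\star}(E)\big]\le\frac{4Bd}{\varepsilon N}.\tag{A.1}$$
Finally, $X_{f^\star}\le\Lambda(f^\star,E)-\Lambda(f^0,E)+1/N$. Multiplying by $8/L$ proves the private bound.

Without privacy, draw $k$ uniformly from $\{0,\dots,N\}$ and release the mixture with weights proportional to $\exp(-\sum_{i\le k}\Lambda(f,E_i))$. Inequality (2.1) and the same telescoping give $8d/((N+1)L)$. ∎

### A.2 Proof of Theorem 4.4

Set $W_0=\{0\}$, $W_{n+1}=\mathbb F_2^{D'}$, $g=5h$ and $\gamma=2^{-g}$, so that $b=18g$. For $0\le l<r\le2^h$, let $\varphi_{l,r}$ be the conditional expectation of $\varphi(u\mid W)$ under the uniform flag law, given all $W_k$ with $k\notin(l,r)$. Define
$$\Delta(l,r)=\log_2(\varphi/\varphi_{l,r}),$$
evaluated at the random pair $(U,W)$. Then $\Delta(l,l+1)=0$, and our aim is to bound $\Delta(0,2^h)$.

**Step 1: a good event.** We show that the following hold for all indices, except with probability $2n\delta'+17\cdot2^{-h}$.

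(a) $\Delta(l,l+2)\le g$.

(b) $\Delta(i,j)\ge-g$.

(c) If $l\le i<j\le r$ and $\max\{\Delta(l,j),\Delta(i,r)\}\le(9(j-i)-2)g$, then
$$\Delta(l,r)-\Delta(l,j)\le\Delta(i,r)-\Delta(i,j)+g.$$

For (a), fix $W$ and put $S=\{u:\varphi>2^g\varphi_{l,l+2}\}$. Averaging the stability inequality over the replacement of $W_{l+1}$ gives
$$\int_S\varphi\le e^h\int_S\varphi_{l,l+2}+\delta'\le\frac12\int_S\varphi+\delta'.$$
Each of the $n$ instances of (a) thus fails with probability at most $2\delta'$.

Each instance of (b) fails with probability $\mathbb P[\varphi<\gamma\varphi_{i,j}]\le\gamma$.

For (c), fix $u$ and all $W_k$ with $k\notin(l,r)$. By Lemma A.2, the maximal correlation of $(W_k)_{k\ge j}$ and $(W_k)_{k\le i}$ is at most $\lambda=2^{-9g(j-i)}$. Apply Lemma A.3 with
$$\psi=\varphi_{i,j},\qquad\psi_1=\varphi_{l,j},\qquad\psi_2=\varphi_{i,r},\qquad\bar\psi=\varphi_{l,r},\qquad K=\gamma/\lambda.$$
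If (b) holds and this instance of (c) fails, the event $A$ of that lemma occurs. This event does not depend on the $W_k$ with $i<k<j$. Its probability is therefore the integral of $\psi1_A$ over $u$ and the uniform flag, which is at most $16\gamma$.

There are at most $2^{4h}$ quadruples of indices, so a union bound completes this step.

**Step 2: doubling.** On the good event, we show for $a=1,2,4,\dots,2^h$ that
$$\Delta(l,l+a)\le3ag,\qquad\Delta(l,l+2a)-\Delta(l,l+a)\le(3a-2)g,\tag{A.2}$$
each whenever its indices lie in $[0,2^h]$. For $a=1$ this follows from (a).

Assume (A.2) for $a$. Adding its two parts gives $\Delta(l,l+2a)\le(6a-2)g$, which implies the first part for $2a$.

Now let $l+4a\le2^h$. The bound just obtained lets us apply (c) to $(l,l+a,l+2a,l+3a)$, giving
$$\Delta(l,l+3a)-\Delta(l,l+2a)\le(3a-1)g.$$
In particular $\Delta(l,l+3a)\le(9a-3)g$. So (c) also applies to $(l,l+2a,l+3a,l+4a)$, giving
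$$\Delta(l,l+4a)-\Delta(l,l+3a)\le(3a-1)g.$$
The sum of these two inequalities is the second part of (A.2) for $2a$.

We conclude that $\Delta(0,2^h)\le3g2^h=D'/6$. ∎

### A.3 Proof of Theorem 4.2

**The instance.** Let $h$ be the largest integer with $D'=90h2^h\le D+1$. Then $D'\ge D/3$. Let $W$ be the random flag of Theorem 4.4, with law $\mu$, and let $W_0=\{0\}$.

Write vectors of $\mathbb F_2^{D'}$ as $(x,z)$ with $z\in\mathbb F_2$, and pad $x$ with zeros to length $D$. In a prompt of type $j$, the first $m$ tokens are $(x,(-1)^z)$ with $(x,z)$ i.i.d. uniform in $W_j$. Later tokens are $(0,0)$. Draw types as in Lemma A.1, with $k=\lceil h/(4\varepsilon)\rceil$.

Let $R$ be the event $(0,1)\notin W_n$. Then $\mu(R)\ge1-2^{-b}$. On $R$,
$$W_j=\{(x,\langle s,x\rangle):x\in V_j\}$$
for some $s$ and some flag $V$ with $\dim V_j=jb$. Hence a member of the class has zero risk. The shears $(x,z)\mapsto(x,z+\langle s',x\rangle)$ preserve $\mu$ and $R$. Conditionally on $R$, we may therefore take $s$ uniform and independent of $V$.

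**The output carries little information.** Fix an $(\varepsilon,\delta)$-DP algorithm with output $U$. With probability at least $1-(2/e)^h\ge\frac12$, no type in $[n]$ occurs more than $k$ times in training. Condition on such a sequence of types.

By Lemma A.1, $W\mapsto U$ is $(h,\delta')$-stable with $\delta'=ke^{\varepsilon k}\delta\le he^{1+h/4}/D^2$. Thus $n\delta'\to0$ as $D\to\infty$. By Theorem 4.4, the event $G=\{\varphi\le2^{D'/6}\bar\varphi\}$ satisfies $\mathbb P(R\cap G)\ge\frac34$ for $D\ge D_0$.

**This information does not help prediction.** Fix a type $j\ge2^{h-1}$ and a position $t\le\min\{m,D'/6\}$. For a fixed predictor $u$, let $c(u,W)=\mathbb E[u_ty_t\mid W]$ on a fresh prompt of type $j$. The expected loss at this position is at least $1-2c(u,W)$.

Fix $V$ and $x_1,\dots,x_{t-1}$. Each of the $2^{t-1}$ label histories makes $u_t$ a function $q:V_j\to[-1,1]$ of $x_t$. By Parseval's identity,
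$$\mathbb E_s\big(\mathbb E_{x\in V_j}\,q(x)(-1)^{\langle s,x\rangle}\big)^2\le2^{-jb}.$$
Sum over the histories and apply Jensen's inequality in $x_1,\dots,x_{t-1}$. For every fixed $u$, this gives
$$\mathbb E_\mu[c(u,W)^21_R]\le2^{t-1-jb}\le2^{-D'/3}.$$
By the definition of $G$, we obtain $\mathbb E[c(U,W)^21_{R\cap G}]\le2^{-D'/6}$. The expected loss at this position, restricted to $R$, is therefore at least $\frac34-2\cdot2^{-D'/12}\ge\frac12$.

There are $\gtrsim\min\{m,D\}$ such positions. The test prompt has such a type with probability
$$2^{h-1}\min\Big\{\frac1n,\frac{k}{e^5N}\Big\}\gtrsim\min\Big\{1,\frac{h2^h}{\varepsilon N}\Big\}\gtrsim\min\Big\{1,\frac D{\varepsilon N}\Big\}.$$
Averaging over $W$ shows that some flag in $R$ gives the claimed excess risk. ∎

### A.4 Proof of Theorem 4.5

**Upper bound.** Let $S(E)\subset\mathbb R^{D+1}$ be the span of the tokens of $E$. A *candidate* is a sum of some of the spaces $S(E_i)$, possibly none. Put $\tau=\delta/2$, and select a candidate $V$ with probability proportional to
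$$\tau^{\dim V}\exp\big(\tfrac\varepsilon4\,\#\{i:S(E_i)\subset V\}\big).$$
At test time, predict $y$ if it is the unique value in $[-1,1]$ for which $(x_t,y)$ lies in the span of $V$ and the earlier tokens. Otherwise predict $0$.

For privacy, add a prompt $E$ to a dataset with total weight $Z$. Each old candidate's weight is multiplied by $1$ or $e^{\varepsilon/4}$. For a new candidate $V$, let $V'$ be the sum of the old prompt spans contained in $V$. Then $V=V'+S(E)$, so $V\mapsto V'$ is injective. Also $\dim V'<\dim V$, and both spaces contain the same old prompts. The new candidates thus have total weight at most $\tau e^{\varepsilon/4}Z$.

Let $Q$ and $Q_E$ be the output laws before and after the addition. For every event $A$, we have shown
$$Q_E(A)\le e^{\varepsilon/4}(Q(A)+\tau),\qquad Q(A)\le e^{\varepsilon/4}(1+\tau)\,Q_E(A).$$
Combining these for two different added prompts gives $(\varepsilon,\delta)$-DP.

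For accuracy, let $P\in\mathcal P_{\rm lin}$. All tokens and candidates lie in the graph of $w$, which has dimension $D$. A nonzero loss is at most $1$, and occurs only when the current token enlarges the span. So the loss on a prompt is at most $\min\{D,L\}$, and it is zero if $S(E)\subset V$.

There are at most $(N+1)^D$ candidates, and the sum of all the spans has weight at least $\tau^De^{\varepsilon N/4}$. The number $Y$ of training prompts not contained in $V$ therefore satisfies
$$\mathbb P[Y\ge y]\le((N+1)/\tau)^De^{-\varepsilon y/4}.$$
As $\delta\le1/N$, this gives $\mathbb EY\lesssim D\log(1/\delta)/\varepsilon$. Exchanging the test prompt with a random training prompt and using privacy,
$$\mathbb P[S(E)\not\subset V]\le e^\varepsilon\,\mathbb EY/N+\delta\lesssim\frac{D\log(1/\delta)}{\varepsilon N}.$$
This proves the upper bound.

Without privacy, take $V=\sum_iS(E_i)$. The dimensions that each of $N+1$ prompts adds to the span of the others sum to at most $D$. By exchangeability, the risk is at most $D/((N+1)L)$.

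**Lower bound.** Let $O$ have Haar law $\mu$ on $SO(D)$, and let $n=D-1$. Let $W_j$ be the span of the first $j$ columns of $O$. Fix a unit vector $e$ and a number $\sigma>0$.

A prompt of type $j\in[n]$ has i.i.d. tokens $(v+\sigma ye,\ y)$, where $v$ is standard Gaussian in $W_j$ and $y$ is an independent uniform sign. Type $0$ has all tokens zero. If $o$ is the last column of $O$, then $w=o/(\sigma\langle o,e\rangle)$ fits every token. The distribution thus lies in $\mathcal P_{\rm lin}$ almost surely.

Draw types as in Lemma A.1, with $k=\lceil\log(1/\delta)/(4\varepsilon)\rceil$. With probability at least $1-D\delta\ge\frac12$, no type in $[n]$ occurs more than $k$ times, and we condition on such a sequence. The map from the flag to the output $U$ is then $(\varepsilon k,\delta')$-stable. Since $D/\varepsilon\le\delta^{-1/4}$ and $D\ge D_0$,
$$D\delta'=Dke^{\varepsilon k}\delta\le 3\,\delta^{1/2}\log(1/\delta)\le\tfrac18.$$
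Put $\rho=e^{-\varepsilon k}/(8D)$, and take $\eta$ from Lemma A.4. Neither depends on $\sigma$.

Fix a type $j$ and a position $t\le\min\{L,j-1\}$. For a fixed predictor $u$, let $c(u,O)=\mathbb E[u_ty_t\mid O]$ on a fresh prompt of type $j$. Write $H$ for the earlier tokens, and put
$$\xi(H,v)=\tfrac12\big[u_t(H,v+\sigma e)-u_t(H,v-\sigma e)\big].$$
Then $c(u,O)=\mathbb E[\xi(H,v)\mid O]$. If $v'$ is a conditionally independent copy of $v$, Jensen's inequality gives
$$\mathbb E_\mu c(u,O)^2\le\mathbb E[\xi(H,v)\xi(H,v')].$$

After averaging over $O$, the tuple $(v_1,\dots,v_{t-1},v',v)$ has a Lebesgue density $p$ that does not depend on $\sigma$. Indeed, its law is rotation invariant, and its Gram matrix has a Wishart density because $t+1\le j<D$. Its law is therefore absolutely continuous with respect to that of $t+1$ standard Gaussian vectors in $\mathbb R^D$. Changing variables in $v$ yields
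$$\sup_u\mathbb E_\mu c(u,O)^2\le\tfrac12\big\|p(\cdot,v-\sigma e)-p(\cdot,v+\sigma e)\big\|_{L^1}.$$
The right side tends to zero as $\sigma\to0$.

Choose $\sigma$ so small that $\mu\{O:|c(u,O)|>\frac14\}\le\eta$ for every $u$ and each of the finitely many pairs $(j,t)$. Lemma A.4 gives $\mathbb P[|c(U,O)|>\frac14]\le\frac14$. The expected loss at position $t$ on type $j$ is thus at least $\frac34\cdot\frac12$.

Sum over $t\le\min\{L,D/2-1\}$ and $j\ge D/2$. These types have total probability $\gtrsim\min\{1,Dk/N\}$, which proves the lower bound. ∎

### A.5 Proof of Proposition 5.1

Inequality (A.1) holds when the test prompt has the training distribution. Its integrand lies in $[-B,B]$, so switching to $P$ adds at most $2B\eta$. The rest of Section A.1 is unchanged.

For the lower bound, let $s$ be uniform. With probability $1-\eta$, a test prompt is the type-$0$ prompt of Section A.3. Otherwise, its first $\min\{m,D\}$ tokens are replaced by distinct basis vectors labeled according to $s$. Let every training prompt have type $0$. Each replaced label is then a uniform sign independent of everything seen before it, and costs at least $1$ in expectation. ∎

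### A.6 Auxiliary Lemmas

**Lemma A.1.** *Let $k\ge1$ be an integer. Independently of $W$ and of the other prompts, give each prompt type $j\in[n]$ with probability $\pi=\min\{1/n,k/(e^5N)\}$ for each $j$, and type $0$ otherwise. Suppose the law of a type-$j$ prompt depends only on $W_j$, and type $0$ is deterministic.*

*With probability at least $1-ne^{-4k}$, no type in $[n]$ occurs more than $k$ times among $N$ prompts. Given any such sequence of types, an $(\varepsilon,\delta)$-DP algorithm induces an $(\varepsilon k,ke^{\varepsilon k}\delta)$-stable map from $W$ to its output.*

*Proof.* A given type occurs at least $k$ times with probability at most $(eN\pi/k)^k\le e^{-4k}$. If two flags differ in one subspace, their datasets can be coupled to differ in at most $k$ prompts. Apply Definition 3.1 at most $k$ times and average over the coupling. ∎

The *maximal correlation* of two random variables is the supremum of the correlations between square-integrable functions of them.

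**Lemma A.2.** *For the flag of Theorem 4.4, let $l\le i<j\le r$ and condition on all $W_k$ with $k\notin(l,r)$. The maximal correlation of $(W_k)_{k\le i}$ and $(W_k)_{k\ge j}$ is at most $2^{-b(j-i)/2}$.*

*Proof.* Pass to $W_r/W_l$, of dimension $\nu$, and refine the flag to a uniform complete flag. This is a Markov chain indexed by dimension, with $b(j-i)$ steps from $W_i$ to $W_j$. Maximal correlation is submultiplicative along Markov chains. It suffices to bound it by $2^{-1/2}$ for one step, which is a classical computation.

Write $a_k=2^k-1$. Let $M_k$ be the inclusion matrix from $k$-dimensional to $(k+1)$-dimensional subspaces. Two distinct $k$-spaces lie in a common $(k+1)$-space exactly when they contain a common $(k-1)$-space, and each is then unique. Hence
$$M_k^\top M_k=M_{k-1}M_{k-1}^\top+(a_{\nu-k}-a_k)I.$$
Let $\theta_k$ be the largest eigenvalue of $M_k^\top M_k$ on mean-zero functions, with $\theta_0=0$. Then $\theta_k=\theta_{k-1}+a_{\nu-k}-a_k$, so $\theta_k=2a_ka_{\nu-k-1}$ by induction. The eigenvalue on constants is $a_{k+1}a_{\nu-k}$. The squared maximal correlation is the ratio
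$$\frac{a_k}{a_{k+1}}\cdot\frac{2a_{\nu-k-1}}{a_{\nu-k}}\le\frac12.\qquad∎$$

**Lemma A.3.** *Let $Z_1,Z_2$ have maximal correlation at most $\lambda$. For an integrable random variable $\psi\ge0$, put $\psi_i=\mathbb E[\psi\mid Z_i]$ and $\bar\psi=\mathbb E\psi$. For $\gamma,K>0$, the event*
$$A=\big\{\psi\bar\psi\le\gamma\psi_1\psi_2,\ \ \psi\le K\min(\psi_1,\psi_2)\big\}$$
*satisfies $\mathbb E[\psi1_A]\le(4\gamma+12\lambda K)\bar\psi$.*

*Proof.* We may assume $\bar\psi=1$. For integers $p,q$, let $S_p=\{2^p\le\psi_1<2^{p+1}\}$ and $T_q=\{2^q\le\psi_2<2^{q+1}\}$. The sequences $\alpha_p=2^p\mathbb P(S_p)$ and $\beta_q=2^q\mathbb P(T_q)$ each sum to at most $1$. On $A\cap S_p\cap T_q$,
$$\psi\le\min\big\{4\gamma2^{p+q},\ 2K2^{\min(p,q)}\big\}.$$
The correlation bound gives
$$\mathbb P(S_p\cap T_q)\le\mathbb P(S_p)\mathbb P(T_q)+\lambda\sqrt{\mathbb P(S_p)\mathbb P(T_q)}.$$
Use the first bound on $\psi$ for the first term, and the second bound for the second term:
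$$\mathbb E[\psi1_A]\le4\gamma\sum_{p,q}\alpha_p\beta_q+2\lambda K\sum_{p,q}2^{-|p-q|/2}\sqrt{\alpha_p\beta_q}.$$
By Cauchy–Schwarz along each diagonal, the last sum is at most $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$. ∎

**Lemma A.4.** *For all $D\ge2$ and $\rho\in(0,1)$ there is $\eta>0$ with the following property. Let $O$ have Haar law $\mu$ on $SO(D)$, and let $U$ be the output of an $(\varepsilon',\delta')$-stable map of its column flag. If every section $A_u=\{O:(u,O)\in A\}$ of a measurable set $A$ has $\mu(A_u)\le\eta$, then*
$$\mathbb P[(U,O)\in A]\le D(e^{\varepsilon'}\rho+\delta').$$

*Proof.* Let $G_j$ be the group of rotations in the coordinate plane $(j,j+1)$. Right multiplication by $G_j$ changes only $W_j$. Let $\Pi_j$ average a function over each coset $OG_j$.

By Givens elimination, there is a word $j_1,\dots,j_T$ with $G_{j_T}\cdots G_{j_1}=SO(D)$. The product map is real analytic and onto. By Sard's theorem it has full rank somewhere, and hence almost everywhere. So the law $\kappa$ of a product of independent uniform factors is absolutely continuous with respect to $\mu$. Choose $\eta$ such that $\mu(S)\le\eta$ implies $\kappa(S)<\rho^T$.

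Fix $u$, set $A^0=A_u$, and define
$$A^t=A^{t-1}\cap\{\Pi_{j_t}1_{A^{t-1}}>\rho\}.$$
For every $O$,
$$1_{A^T}(O)\le\rho^{-T}\,\Pi_{j_T}\cdots\Pi_{j_1}1_{A_u}(O)=\rho^{-T}\kappa(O^{-1}A_u)<1.$$
Thus $A^T$ is empty. Consequently $A_u=\bigcup_jC_{j,u}$, where $C_{j,u}$ is the set of points removed at steps with $j_t=j$.

When such a step removes points from a coset of $G_j$, it removes at most a $\rho$ fraction of that coset and leaves no point of the current set in it. Hence $\Pi_j1_{C_{j,u}}\le\rho$ everywhere.

Let $O'$ be uniform in $OG_j$, and let $U'$ be the output on $O'$. Given $(O',U')$, the matrix $O$ is uniform in $O'G_j$. By stability,
$$\mathbb P[O\in C_{j,U}]\le e^{\varepsilon'}\,\mathbb P[O\in C_{j,U'}]+\delta'\le e^{\varepsilon'}\rho+\delta'.$$
Summing over $j\in[D-1]$ completes the proof. ∎
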